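# The exact convergence threshold of the modified Newton-PBS method with a fixed number of inner steps for non-holomorphic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known local convergence theorem for the modified Newton-PBS method requires a holomorphic system, an inner iteration matrix of norm less than one, and sufficiently many inner steps. We remove these three requirements. We assume that, at the solution, the matrix used by the method is continuous and complex symmetric, the two real matrices inverted by PBS are positive definite, and the inner iteration converges. The system may differ from its complex linear model by a relative amount $\eta$, measured in an energy norm. For each fixed number of inner steps, we obtain the exact worst-case convergence factor and the exact threshold on $\eta$ in closed form. For varying numbers of inner steps we obtain a sufficient threshold. With unit parameters and semidefinite real and imaginary parts, the best threshold valid for all such matrices and all inner step numbers is $\sqrt5-2$. For cubic Ginzburg–Landau systems with semidefinite coefficients, two inner steps with unit parameters always give local convergence, whereas no fixed parameters guarantee it with one step.

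**Keywords** Parameterized block splitting · Modified Newton method · Non-holomorphic systems · Local convergence · Worst-case convergence factor

**Mathematics Subject Classification** 65F10 · 65H10

## 1 Introduction

Let $\mathbb D\subset\mathbb C^n$ be open and let $F:\mathbb D\to\mathbb C^n$. We are concerned with computing a solution $v_*$ of

$$F(v)=0 \tag{1.1}$$

by means of a linearization

$$A(v)=W(v)+iT(v),\qquad W(v),T(v)\in\mathbb R^{n\times n}, \tag{1.2}$$

which is complex symmetric at $v_*$. For holomorphic $F$ one takes $A=F'$. However, nonlinear Schrödinger and Ginzburg–Landau equations contain terms such as $|v|^2v$, which are not holomorphic. Their real derivative has the form $h\mapsto\partial F\,h+\bar\partial F\,\bar h$, and the natural choice in (1.2) is the Wirtinger derivative $A=\partial F$.

For large systems the Newton equations are solved inexactly [1], often by a stationary inner iteration [2, 3]. Bai and Guo [4] used the Hermitian/skew-Hermitian splitting (HSS) for this purpose. Wu and Chen [5] combined HSS with the two-step modified Newton method [6], and an analysis under a Hölder condition followed in [7]. Other inner solvers have since been treated under Hölder conditions; see, for example, [8].

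Huang [9] introduced the parameterized block splitting (PBS) iteration, which works in real arithmetic. Zhang, Wu, Xiao and Xie [10] made it the inner solver of the modified Newton method and obtained the MN-PBS method. Their main result [10, Theorem 4.1] gives local R-linear convergence under the following hypotheses:

- The real Jacobian satisfies a Hölder condition at $v_*$ and is the real form of $W+iT$, with $W,T$ semidefinite and one of them definite. By the Cauchy–Riemann equations, $F$ is then holomorphic.
- The PBS iteration matrix $Q$ at $v_*$ satisfies $\|Q\|<1$.
- The limit inferior $\nu_*$ of the inner step numbers is large. In particular, $\operatorname{cond}(F'(v_*))\|Q\|^{\nu_*}<1$.

For an exact Jacobian and a fixed number of inner steps, the classical theory [2, Section 10.3] already replaces the norm by the spectral radius. That argument does not suffice when $A(v_*)$ misses part of the derivative, because the missing part interacts with the inner error at first order. Newton-like methods with a neglected term are studied in [11], and Picard methods with inner splitting iterations in [12–14]. The standard argument, as in Bai and Yang [12], bounds the two errors separately and asks for enough inner steps. We know of no exact criterion for MN-PBS in this situation.

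We provide one here. Assume that $A$ is continuous at $v_*$, that the two PBS matrices are positive definite there, and that PBS converges there. Let $\eta_*$ be the relative size of the part of $F$ that $A(v_*)$ misses (Definition 4.1).

1. With $\nu\ge1$ inner steps in each half-step, MN-PBS converges locally if $\eta_*<\kappa_\nu$, with R-factor at most $R_\nu(\eta_*)^2$. Both $\kappa_\nu$ and $R_\nu$ are explicit, and both are best possible for every admissible $A(v_*)$ (Theorems 4.1 and 4.2).
2. For arbitrary inner step numbers, the same holds with an explicit sufficient threshold, which is always positive. The setting of [10] has $\eta_*=0$, so all inner step numbers are allowed there, and the R-factor is at most $\rho(Q)^{2\nu_*}$ (Corollary 4.1).
3. For Ginzburg–Landau systems with semidefinite coefficients and a given power nonlinearity, we characterize the parameters and fixed inner step numbers that guarantee local convergence (Proposition 5.1).

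The proof constructs a quadratic Lyapunov function for a linear recursion with a norm-bounded perturbation. This idea comes from robust control [15] and was applied to convergence rates of algorithms in [16]. The rank-one structure of the PBS blocks lets us carry out the construction explicitly and without loss.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rho(\cdot)$ for the spectral radius. We identify $y+iz\in\mathbb C^n$ with $(y,z)\in\mathbb R^{2n}$, and we use the convention $0^0=1$.

Section 2 describes PBS and its normal form, and Section 3 describes MN-PBS. Section 4 contains the convergence theorem and its converse. Section 5 treats Ginzburg–Landau systems, and Section 6 concludes.

## 2 The parameterized block splitting (PBS) method

Consider $(W+iT)d=f$ with $f=f_1+if_2$. Its real form is

$$\mathcal Ad=f,\qquad \mathcal A=\begin{pmatrix}W&-T\\T&W\end{pmatrix}.$$

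Fix parameters $\alpha,\zeta>0$ and put $\beta=1/\alpha$.

### 2.1 The PBS method for linear systems

**Algorithm 1** (PBS [9], started from zero). Set $\tilde z_0=0$ and $d_0=0$. For $l=0,1,\dots$ compute

$$
\begin{cases}
(W+\zeta T)\tilde y_{l+1}=-[(\zeta\alpha+1)W+(\zeta-\alpha)T]\tilde z_l+f_1+\zeta f_2,\\
(\alpha W+T)\tilde z_{l+1}=-T\tilde y_{l+1}+f_2,\\
d_{l+1}=\tilde y_{l+1}+\tilde z_{l+1}+i\alpha\tilde z_{l+1}.
\end{cases}
$$

In terms of $d_l$, this reads $\mathcal Pd_{l+1}=\mathcal Kd_l+f$, where

$$
\mathcal P=\begin{pmatrix}I&-\zeta I\\0&I\end{pmatrix}
\begin{pmatrix}W+\zeta T&0\\T&\alpha W+T\end{pmatrix}
\begin{pmatrix}I&-\beta I\\0&\beta I\end{pmatrix}
=\begin{pmatrix}W&-(\zeta+\beta)W-\zeta\beta T\\T&W\end{pmatrix},
$$

$$
\mathcal K=\mathcal P-\mathcal A=\begin{pmatrix}0&-(\zeta+\beta)W-(\zeta\beta-1)T\\0&0\end{pmatrix}.
$$

The algorithm is therefore well defined exactly when $\mathcal P$ is nonsingular. If $\mathcal A$ is also nonsingular, then

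$$d_l=(I-E^l)\mathcal A^{-1}f,\qquad E=\mathcal P^{-1}\mathcal K. \tag{2.1}$$

The matrix $E$ is similar to the iteration matrix $Q$ of [10], which acts on the variables $(\tilde y,\tilde z)$.

PBS is invariant under real congruence. That is, if $X$ is real and nonsingular, replacing $(W,T,f)$ by $(X^{-T}WX^{-1},X^{-T}TX^{-1},X^{-T}f)$ replaces $d_l$ by $Xd_l$.

### 2.2 A normal form

Define

$$
D(\phi)=(\cos\phi+\zeta\sin\phi)(\cos\phi+\beta\sin\phi),\qquad
g(\phi)=\frac{(\zeta+\beta)\cos\phi+(\zeta\beta-1)\sin\phi}{D(\phi)},
$$

$$\lambda(\phi)=g(\phi)\sin\phi=1-\frac1{D(\phi)}.$$

The eigenvalues $\lambda(\phi_j)$ in the next lemma are those found in [9], written in angular variables. We also need the off-diagonal entries.

**Lemma 2.1.** *Let $W,T$ be real symmetric, with $W+\zeta T\succ0$ and $\alpha W+T\succ0$. There are a real nonsingular $X$ and angles $\phi_j$ with $D(\phi_j)>0$ such that*

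$$W+iT=X^T\operatorname{diag}(e^{i\phi_1},\dots,e^{i\phi_n})X. \tag{2.2}$$

*In the coordinates $Xd$, the matrix $E^l$, $l\ge1$, acts on the real and imaginary parts of the $j$-th coordinate as*

$$\lambda(\phi_j)^{l-1}g(\phi_j)\begin{pmatrix}0&-\cos\phi_j\\0&\sin\phi_j\end{pmatrix}. \tag{2.3}$$

*In particular, $\rho(E)=\max_j|\lambda(\phi_j)|$, and $\rho(E)<1$ if and only if $D(\phi_j)>1/2$ for all $j$.*

*Proof.* One real congruence diagonalizes both the positive definite matrix $W+\zeta T$ and the symmetric matrix $T$, and hence also $W$. No diagonal entry of the transformed $W+iT$ vanishes, so a diagonal scaling gives (2.2). The two definiteness conditions make both factors of $D(\phi_j)$ positive.

By congruence invariance it remains to treat the scalars $W=\cos\phi$, $T=\sin\phi$. Then $\det\mathcal P=D(\phi)$, and the first column of $\mathcal P^{-1}$ is $(\cos\phi,-\sin\phi)^T/D(\phi)$. This gives (2.3) for $l=1$, and $E^2=\lambda(\phi)E$ gives the general case. ∎

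We call $H=X^TX$ the *energy matrix* of $W+iT$. It does not depend on the choice of $X$, because (2.2) gives

$$H=M\big[(M^{-1}W)^2+(M^{-1}T)^2\big]^{1/2},\qquad M=W+\zeta T,$$

with the principal square root. For vectors $v,f$ and a matrix $B$, put

$$\|v\|_H=\|Xv\|,\qquad \|f\|_{H^{-1}}=\|X^{-T}f\|,\qquad |||B|||=\|H^{-1/2}BH^{-1/2}\|.$$

**Remark 2.1.** If $W,T\succeq0$ and $W+T\succ0$, then Lemma 2.1 applies for all $\alpha,\zeta>0$, with $\phi_j\in[0,\pi/2]$. On this interval $D\ge\min\{1,\zeta\beta\}$, so $\alpha<2\zeta$ implies $\rho(E)<1$. For $\alpha=\zeta=1$ we have

$$D=(\cos\phi+\sin\phi)^2,\qquad 0\le\lambda\le\tfrac12,\qquad 0\le g=2\cos\phi/D\le2. \tag{2.4}$$

The norm condition of [10] is more restrictive. If $Tz=0$ with $z\ne0$, then $Q$ maps $(0,z)$ to $(-(1+\alpha\zeta)z,0)$. Thus $\|Q\|>1$ for all parameters whenever $T$ is singular.

## 3 The modified Newton-PBS method

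We state the method of [10] with $A(v)$ in place of $F'(v)$.

**Algorithm 2** (MN-PBS). Choose $v_0\in\mathbb D$. For $k=0,1,\dots$:

1. Apply $l_k\ge1$ steps of Algorithm 1 to $A(v_k)d=-F(v_k)$, and add the result to $v_k$ to obtain $v_{k+1/2}$.
2. Apply $m_k\ge1$ steps of Algorithm 1 to $A(v_k)d=-F(v_{k+1/2})$, and add the result to $v_{k+1/2}$ to obtain $v_{k+1}$.

We call $l_k,m_k$ the *inner counts*. They may be prescribed in advance or selected during the computation, for instance by a residual test. By (2.1), each half-step has the form

$$u^+=u-\big(I-E(v_k)^l\big)\mathcal A(v_k)^{-1}F(u), \tag{3.1}$$

where $(u,l)=(v_k,l_k)$ or $(u,l)=(v_{k+1/2},m_k)$.

## 4 Local convergence of the modified Newton-PBS method

A subscript $*$ on a matrix denotes its value at $v_*$.

**Assumption 4.1.** We have $v_*\in\mathbb D$, $F(v_*)=0$, and:

(A1) $W_*$ and $T_*$ are symmetric, $W_*+\zeta T_*\succ0$ and $\alpha W_*+T_*\succ0$.

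(A2) $\rho:=\rho(E_*)<1$.

Neither $W_*$ nor $T_*$ has to be semidefinite. From now on, $X$, $H$ and $\phi_j$ refer to $A_*$, and $\mathbb N(v_*,r)=\{v:\|v-v_*\|_H<r\}$.

**Definition 4.1.** The *defect* at $v_*$ is

$$\eta_*=\limsup_{v\to v_*}\frac{\|F(v)-A_*(v-v_*)\|_{H^{-1}}}{\|v-v_*\|_H}.$$

The method is *locally convergent* at $v_*$ if, for each neighborhood $\mathbb U$ of $v_*$, all starting points sufficiently close to $v_*$ give well-defined iterates that remain in $\mathbb U$ and tend to $v_*$.

If $F$ is real differentiable at $v_*$ and $A_*=\partial F(v_*)$, then $\eta_*=|||\bar\partial F(v_*)|||$. In general we do not assume that $F$ is differentiable.

**Definition 4.2.** For $|s|<1$, $c\ge|s|$ and $0\le\eta<1$, let

$$R(s,c;\eta)=\frac{|s-\eta c|+\sqrt{(s-\eta c)^2+4\eta\big(c+\eta(1-s)\big)}}2,\qquad
\kappa(s,c)=\frac{1+s}{c+\sqrt{1+c^2-s^2}}.$$

For an integer $\nu\ge1$, put

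$$s(\phi)=\lambda(\phi)^\nu,\qquad c(\phi)=|g(\phi)|\,|\lambda(\phi)|^{\nu-1},\qquad s_j=s(\phi_j),\qquad c_j=c(\phi_j).$$

Thus $s_j$ and $c_j$ are the trace and the norm of the block (2.3) with $l=\nu$. Define

$$
\begin{aligned}
R_\nu(\eta)&=\max_jR(s_j,c_j;\eta),&\kappa_\nu&=\min_j\kappa(s_j,c_j),\\
\widehat R_\nu(\eta)&=\max_jR(-|s_j|,c_j;\eta),\quad&\widehat\kappa_\nu&=\min_j\kappa(-|s_j|,c_j).
\end{aligned}
$$

We also use the constants

$$\Lambda=1+\frac{\max_j|g(\phi_j)|}{1-\rho},\qquad \tau=1+(1+\zeta)(1+\beta),\qquad C=18\tau\Lambda^4.$$

**Lemma 4.1.** *In the range of Definition 4.2, we have $R(s,c;0)=|s|$, $R(s,c;\eta)\ge\max\{\eta,|s|\}$ and $0<\kappa(s,c)\le1$. The three numbers*

$$1-R(s,c;\eta),\qquad \kappa(s,c)-\eta,\qquad 1+s-2c\eta-(1-s)\eta^2 \tag{4.1}$$

*have the same sign.*

*Proof.* The number $R(s,c;\eta)$ is the larger root of

$$\Psi(t)=t^2-|s-\eta c|\,t-\eta c-\eta^2(1-s),$$

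and the other root is nonpositive. The lower bound on $R$ follows from

$$\Psi(\eta)=\eta(\eta s-c-|s-\eta c|)\le0,\qquad \Psi(|s|)\le\eta c(|s|-1)\le0.$$

The third expression in (4.1) is strictly decreasing in $\eta\ge0$. It vanishes at $\eta=\kappa(s,c)>0$ and equals $2(s-c)\le0$ at $\eta=1$. Finally,

$$\Psi(1)=\min\big\{(1-s)(1-\eta^2),\ 1+s-2c\eta-(1-s)\eta^2\big\}.$$

The first entry is positive, and $\Psi(1)$ has the sign of $1-R(s,c;\eta)$. ∎

The next lemma is the main step. It shows that changing the weight of the imaginary part is enough to reach any factor above $R$.

**Lemma 4.2.** *Let $S=\begin{pmatrix}0&b\\0&s\end{pmatrix}$ be real, with $|s|<1$, and let $c=\sqrt{b^2+s^2}$. Let $0<\eta<1$ and $R(s,c;\eta)<q\le1$, and put $\Gamma=q/\eta$. There is an $\omega\ge0$ with $(1+\omega)(1-s)^2\le\Gamma^2$ such that*

$$\|y\|^2+\omega y_2^2\le\Gamma^2\|w\|^2+q^2\omega x_2^2\qquad\text{for all }x,w\in\mathbb R^2,\quad y=w+S(x-w). \tag{4.2}$$

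*If $s\le0$, the same $\omega$ works when $(b,s)$ is replaced by any $(b',s')$ with $|b'|\le|b|$ and $|s'|\le|s|$.*

*Proof.* Lemma 4.1 gives $\Gamma>1$ and $q>|s|$. Put $d=x_2-w_2$, so that $y_1=w_1+bd$ and $y_2=w_2+sd$. By the Cauchy–Schwarz inequality,

$$y_1^2\le\Gamma^2w_1^2+\tilde b^2d^2,\qquad \tilde b^2=\frac{\Gamma^2b^2}{\Gamma^2-1}=\frac{q^2b^2}{q^2-\eta^2}.$$

Hence (4.2) holds as soon as the following quadratic form $\Theta$ in $(x_2,w_2)$ is nonnegative:

$$\Theta=\Theta_0-\omega(y_2^2-q^2x_2^2),\qquad \Theta_0=\Gamma^2w_2^2-\tilde b^2d^2-y_2^2.$$

We first show that $\Theta_0\ge0$ on the two lines $y_2=zx_2$, $z=\pm q$. For these $z$,

$$z^2-(s-\eta c)z-\eta c-\eta^2(1-s)\ge\Psi(q)>0,$$

and therefore $z(z-s)-\eta^2(1-s)>\eta c(1-z)\ge0$. Squaring this and using $c^2-s^2=b^2$, we obtain

$$
\begin{aligned}
(q^2-\eta^2)\big[(z-s)^2-\eta^2(1-s)^2\big]
&=\big[z(z-s)-\eta^2(1-s)\big]^2-\eta^2s^2(1-z)^2\\
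&\ge\eta^2b^2(1-z)^2.
\end{aligned} \tag{4.3}
$$

On the line $y_2=zx_2$ we have $w_2=(z-s)x_2/(1-s)$ and $d=(1-z)x_2/(1-s)$. Thus (4.3) gives

$$\Theta_0=\frac{q^2x_2^2}{(1-s)^2}\left[\frac{(z-s)^2}{\eta^2}-\frac{b^2(1-z)^2}{q^2-\eta^2}-(1-s)^2\right]\ge0.$$

Since $s\ne1$, the linear forms $\xi_\pm=y_2\pm qx_2$ are coordinates in the $(x_2,w_2)$-plane. Define $\omega$ by the expansion

$$\Theta_0=a_+\xi_+^2+\omega\,\xi_+\xi_-+a_-\xi_-^2.$$

We have just shown that $a_\pm\ge0$. As $\xi_+\xi_-=y_2^2-q^2x_2^2$, it follows that $\Theta=a_+\xi_+^2+a_-\xi_-^2\ge0$.

Taking $w_2=0$ in $\Theta\ge0$ gives $\omega(q^2-s^2)\ge\tilde b^2+s^2$, so $\omega\ge0$. Taking $x_2=0$ gives $(1+\omega)(1-s)^2\le\Gamma^2$.

For the last assertion, write $\Theta$ in the variables $(w_2,d)$:

$$\Theta=(\Gamma^2+q^2\omega-1-\omega)w_2^2+2\big(q^2\omega-(1+\omega)s\big)w_2d+\big(q^2\omega-\tilde b^2-(1+\omega)s^2\big)d^2. \tag{4.4}$$

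Suppose $s\le0$ and replace $(b,s)$ by $(b',s')$. The first coefficient is unchanged, the last does not decrease, and the modulus of the middle one does not increase. So the form remains nonnegative. ∎

In the remaining proofs of this section we use *normalized coordinates*: we replace $v$, $F$, $A$ by $Xv$, $X^{-T}F$, $X^{-T}AX^{-1}$. Algorithm 2 is invariant under this change. In these coordinates $H=I$, and $A_*=\operatorname{diag}(e^{i\phi_j})$ is unitary.

**Lemma 4.3.** *Let Assumption 4.1 hold, and let $A$ be any complex matrix with $|||A-A_*|||\le\varepsilon\le1/C$. Then the associated matrices $\mathcal A$ and $\mathcal P$ are nonsingular. In normalized coordinates,*

$$\big\|(I-E^l)\mathcal A^{-1}-(I-E_*^l)\mathcal A_*^{-1}\big\|\le\tfrac12C\varepsilon\qquad\text{for all }l\ge1.$$

*Proof.* By (2.3), $\sum_{l\ge0}\|E_*^l\|\le\Lambda$. In particular, $1+\|E_*^l\|\le\Lambda$ for $l\ge1$, and

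$$\|\mathcal P_*^{-1}\|=\|(I-E_*)\mathcal A_*^{-1}\|\le\Lambda.$$

The matrices $\mathcal A-\mathcal A_*$, $W-W_*$ and $T-T_*$ have norm at most $\varepsilon$. Hence $\mathcal P-\mathcal P_*$ and $\mathcal K-\mathcal K_*$ have norm at most $\tau\varepsilon$. The Neumann series gives

$$\|\mathcal P^{-1}\|\le2\Lambda,\qquad\|\mathcal A^{-1}\|\le2,\qquad\|\mathcal A^{-1}-\mathcal A_*^{-1}\|\le2\varepsilon.$$

From $E-E_*=\mathcal P^{-1}[(\mathcal K-\mathcal K_*)-(\mathcal P-\mathcal P_*)E_*]$ we get $\|E-E_*\|\le2\tau\Lambda^2\varepsilon$.

Suppose that $\|E^j\|\le2\Lambda$ for $0\le j<l$, which is true for $l=1$. Then

$$\|E^l-E_*^l\|=\Big\|\sum_{j=0}^{l-1}E^j(E-E_*)E_*^{l-1-j}\Big\|\le4\tau\Lambda^4\varepsilon\le1.$$

Thus $\|E^l\|\le2\Lambda$, and by induction this estimate holds for all $l$. The norm in the statement is therefore at most $8\tau\Lambda^4\varepsilon+2\Lambda\varepsilon\le9\tau\Lambda^4\varepsilon$, because $\tau\ge2$. ∎

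**Theorem 4.1.** *Let Assumption 4.1 hold and let $\nu\ge1$. Consider either of two cases:*

- *Fixed counts: $l_k=m_k=\nu$ for all $k$. Put $(\bar R,\bar\kappa)=(R_\nu,\kappa_\nu)$.*
- *Variable counts: $l_k,m_k\ge\nu$ are arbitrary. Put $(\bar R,\bar\kappa)=(\widehat R_\nu,\widehat\kappa_\nu)$.*

*(i) Let $0<\eta<\bar\kappa$, so that $\bar R(\eta)<1$, and put $\Omega=1/(\eta(1-\rho))$. Let $\varepsilon\ge0$ satisfy*

$$\theta:=\bar R(\eta)+C\Omega\varepsilon<1.$$

*Suppose that, on a ball $\mathbb N(v_*,r)\subset\mathbb D$ with $0<r\le\infty$,*

$$\|F(v)-A_*(v-v_*)\|_{H^{-1}}\le\eta\|v-v_*\|_H,\qquad |||A(v)-A_*|||\le\varepsilon. \tag{4.5}$$

*Then for every $v_0\in\mathbb N(v_*,r/\Omega)$ the MN-PBS iterates are well defined, remain in $\mathbb N(v_*,r)$, and satisfy*

$$\|v_k-v_*\|_H\le\Omega\,\theta^{2k}\|v_0-v_*\|_H. \tag{4.6}$$

*(ii) If $A$ is continuous at $v_*$ and $\eta_*<\bar\kappa$, then MN-PBS is locally convergent at $v_*$. Every sequence of iterates that tends to $v_*$ satisfies*

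$$\limsup_{k\to\infty}\|v_k-v_*\|^{1/k}\le\bar R(\eta_*)^2<1. \tag{4.7}$$

*Proof.* We work in normalized coordinates. For (i), fix $q>\bar R(\eta)$ with $q+C\Omega\varepsilon<1$.

*Step 1: a contracting norm.* Write the $j$-th block of $E_*^\nu$ as $\begin{pmatrix}0&b_j\\0&s_j\end{pmatrix}$. For fixed counts, take $\omega_j$ from Lemma 4.2 applied to $(b_j,s_j)$. For variable counts, apply the lemma to $(b_j,-|s_j|)$ instead. By (2.3), the moduli of the block entries do not increase with $l$, so the last assertion of that lemma covers all $l\ge\nu$.

Define a norm on the real vector space $\mathbb C^n$ by

$$\|e\|_V^2=\|e\|^2+\sum_{j=1}^n\omega_j(\operatorname{Im}e_j)^2.$$

Since $|s_j|\le\rho$, the bound on $\omega_j$ gives

$$\|e\|\le\|e\|_V\le\Omega\|e\|. \tag{4.8}$$

Summing (4.2) over $j$, we find for every permitted count $l$ that

$$\|w+E_*^l(e-w)\|_V^2\le q^2\Big(\eta^{-2}\|w\|^2+\sum_j\omega_j(\operatorname{Im}e_j)^2\Big).$$

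Consequently,

$$\|w+E_*^l(e-w)\|_V\le q\|e\|_V\qquad\text{whenever }\|w\|\le\eta\|e\|. \tag{4.9}$$

Only the total norm of $w$ enters, so the perturbation may couple different blocks.

*Step 2: the nonlinear iteration.* Consider a half-step (3.1) with $u,v_k\in\mathbb N(v_*,r)$. It is well defined by Lemma 4.3, since $C\varepsilon<1$. Put $e=u-v_*$ and $w=e-A_*^{-1}F(u)$. By (4.5), $\|w\|\le\eta\|e\|$ and $\|F(u)\|\le2\|e\|$. Moreover,

$$e-(I-E_*^l)\mathcal A_*^{-1}F(u)=w+E_*^l(e-w).$$

By Lemma 4.3, $u^+-v_*$ differs from this vector by at most $C\varepsilon\|e\|$ in the Euclidean norm. Hence (4.8) and (4.9) yield

$$\|u^+-v_*\|_V\le(q+C\Omega\varepsilon)\|u-v_*\|_V.$$

Since $\|v_0-v_*\|_V<r$, induction over the half-steps keeps all iterates in $\mathbb N(v_*,r)$. It also gives (4.6) with $q+C\Omega\varepsilon$ in place of $\theta$. As $\Omega$ does not depend on $q$, letting $q\downarrow\bar R(\eta)$ proves (i).

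*Step 3: the asymptotic factor.* For any $\eta\in(\eta_*,\bar\kappa)$ and any $\varepsilon>0$, the bounds (4.5) hold for all sufficiently small $r$. Taking $\varepsilon$ small, we obtain local convergence from (i).

If $v_k\to v_*$, apply (i) from a sufficiently late iterate. The limit superior in (4.7) is then at most $(\bar R(\eta)+C\Omega\varepsilon)^2$. Let $\varepsilon\downarrow0$, and then $\eta\downarrow\eta_*$. ∎

For fixed counts, neither the threshold nor the factor can be improved, whatever the matrix $A_*$.

**Theorem 4.2.** *Let $A_*$ satisfy (A1), and let $A(v)\equiv A_*$.*

*(i) Suppose that $\rho<1$, $\nu\ge1$ and $0\le\eta<1$. There is a complex symmetric matrix $B$ with $|||B|||=\eta$ such that*

$$F(v)=A_*v+B\bar v$$

*has the unique zero $v_*=0$, and MN-PBS with $l_k=m_k=\nu$ satisfies*

$$\|v_k\|_H=R_\nu(\eta)^{2k}\|v_0\|_H$$

*for all $v_0$ on some real line through $0$. In particular, local convergence fails if $\eta\ge\kappa_\nu$.*

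*(ii) If $\rho\ge1$, local convergence fails for $F(v)=A_*v$, whatever the inner counts.*

*Proof.* (i) Use normalized coordinates. Choose $j$ with $R(s_j,c_j;\eta)=R_\nu(\eta)$. Let $S=\begin{pmatrix}0&b\\0&s\end{pmatrix}$ be the $j$-th block of $E_*^\nu$, and put $c=c_j$. The map $x\mapsto e^{i\vartheta}\bar x$ of $\mathbb C$ has the real matrix

$$J=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix}.$$

Choose $\vartheta$ so that $\operatorname{tr}(SJ)=b\sin\vartheta-s\cos\vartheta=c$. Set $B_{jj}=-\eta e^{i(\phi_j+\vartheta)}$, and let all other entries of $B$ be zero. Since $\|F(v)\|\ge(1-\eta)\|v\|$, the zero is unique.

A half-step leaves the $j$-th complex coordinate axis invariant and acts on it as

$$G=S+\eta(I-S)J.$$

We have $\operatorname{tr}G=s-\eta c$. Using $\det S=0$, $\operatorname{adj}S=sI-S$ and $(\operatorname{adj}S)S=0$, we also get

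$$\det G=\eta\operatorname{tr}\big((sI-S)J\big)+\eta^2\det(I-S)\det J=-\eta c-\eta^2(1-s).$$

Thus $G$ has real eigenvalues, and one of them has modulus $R(s,c;\eta)$. A corresponding eigenvector spans the required line. By Lemma 4.1, $R_\nu(\eta)\ge1$ when $\eta\ge\kappa_\nu$.

(ii) By Lemma 2.1, $E_*$ has a real eigenvalue $\lambda\le-1$. A half-step with $l$ inner steps multiplies a corresponding eigenvector by $\lambda^l$. ∎

**Remark 4.1.** The threshold is also sharp when $\kappa_\nu=1$, since a zero with defect $1$ need not be isolated. On the real line in Theorem 4.2(i), conjugation of the $j$-th coordinate agrees with multiplication by a fixed unimodular number. The same orbit therefore occurs for a complex linear $F$ with $|||F'-A_*|||=\eta$. So the bounds are also sharp for holomorphic systems solved with an approximate Jacobian.

**Corollary 4.1.** *Let $F$ be holomorphic, let $A=F'$, and let Assumption 4.1 hold. Then MN-PBS is locally convergent for all inner counts. Every sequence of iterates that tends to $v_*$ satisfies*

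$$\limsup_{k\to\infty}\|v_k-v_*\|^{1/k}\le\rho^{2\nu_*},\qquad \nu_*=\liminf_{k\to\infty}\min\{l_k,m_k\},$$

*where $\rho^\infty=0$.*

*If, in addition, $|||F'(v)-A_*|||\le K\|v-v_*\|_H^p$ on $\mathbb N(v_*,r_1)\subset\mathbb D$, with $K,p>0$, then Theorem 4.1(i) applies to all inner counts with*

$$\eta=\frac{\widehat\kappa_1}2,\qquad\varepsilon=\frac{1-\widehat R_1(\eta)}{2C\Omega},\qquad r=\min\big\{r_1,(\varepsilon/K)^{1/p}\big\}.$$

*Proof.* Here $\eta_*=0$ and $\widehat R_\nu(0)=\rho^\nu$. Apply Theorem 4.1(ii) with $\nu=1$, and then to a tail of the sequence with any finite $\nu\le\nu_*$. For the last assertion, the second bound in (4.5) holds by the choice of $r$. The first follows by integration along a segment, because $\varepsilon\le1/\Omega\le\eta$. ∎

The hypotheses of [10, Theorem 4.1] imply those of Corollary 4.1. The R-factor bound stated there is at least $(\operatorname{cond}(A_*)\|Q\|^{\nu_*})^2$, and hence at least $\rho^{2\nu_*}$. Our ball is measured in a different norm, and we do not claim that it contains the ball of [10].

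**Corollary 4.2.** *Let $A_*$ satisfy (A1) and (A2). Let $F(v)=A_*v+\psi(v)$ on $\mathbb C^n$, where*

$$\|\psi(u)-\psi(v)\|_{H^{-1}}\le\eta\|u-v\|_H\quad\text{for all }u,v,\qquad 0<\eta<\kappa_\nu.$$

*Then $F$ has a unique zero $v_*$. With $A(v)\equiv A_*$ and $l_k=m_k=\nu$, the estimate (4.6) holds for every $v_0\in\mathbb C^n$, with $\theta=R_\nu(\eta)$.*

*Proof.* Since $\|A_*^{-1}f\|_H=\|f\|_{H^{-1}}$, the map $-A_*^{-1}\psi$ is a contraction. This gives the unique zero. Now apply Theorem 4.1(i) with $r=\infty$ and $\varepsilon=0$. ∎

By Theorem 4.2, $\kappa_\nu$ is also the exact threshold for this global statement. A norm estimate of the type used in [12] requires $c+(1+c)\eta<1$ with $c=\max_jc_j$, and gives nothing when $c\ge1$.

For unit parameters we can also determine the best uniform threshold for variable counts.

**Corollary 4.3.** *Let $F(v_*)=0$ and let $A$ be continuous at $v_*$. Suppose that $W_*,T_*$ are symmetric positive semidefinite, $W_*+T_*\succ0$, and $\alpha=\zeta=1$. If $\eta_*<\sqrt5-2$, then MN-PBS is locally convergent for all inner counts. The constant cannot be increased for any such $A_*$ with singular $T_*$.*

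*Proof.* Assumption 4.1 holds by Remark 2.1. Put $\Gamma=\sqrt5+2$ and $\omega=2\Gamma$, so that $\Gamma^2-1=2\omega$. By (2.4), every block of every power $E_*^l$, $l\ge1$, has $|b|\le2$ and $0\le s\le1/2$. Hence $\tilde b^2\le\omega/2$.

The form (4.4) with $q=1$ has first coefficient $2\omega>0$. Its determinant is at least

$$2\omega\Big(\frac\omega2-(1+\omega)s^2\Big)-\big(\omega-(1+\omega)s\big)^2=(1+\omega)s\,[2\omega-(3\omega+1)s]\ge0.$$

So (4.2) holds with $q=1$ for all these blocks.

Put $\|e\|_V^2=\|e\|^2+\omega\|\operatorname{Im}e\|^2$ and choose $\eta\in(\eta_*,1/\Gamma)$. For $\|w\|\le\eta\|e\|$, summation over the blocks gives

$$\|w+E_*^l(e-w)\|_V^2\le\|e\|_V^2-(1-\Gamma^2\eta^2)\|e\|^2\le\Big(1-\frac{1-\Gamma^2\eta^2}{1+\omega}\Big)\|e\|_V^2.$$

This is (4.9) with a factor less than one, and (4.8) holds with $\Omega=\sqrt{1+\omega}$. Step 2 of the proof of Theorem 4.1, with $\varepsilon$ and $r$ small, now gives local convergence.

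If $T_*$ is singular, some $\phi_j$ equals $0$. Then $\kappa_1\le\kappa(0,2)=\sqrt5-2$, and Theorem 4.2 applies. ∎

## 5 Examples

The examples in this section are treated analytically.

**Example 5.1.** For $\sigma>0$, consider the Ginzburg–Landau type system

$$F(v)=Lv+\mu\big(|v_1|^{2\sigma}v_1,\dots,|v_n|^{2\sigma}v_n\big)^T-f=0, \tag{5.1}$$

where subscripts denote components. We assume that

- $L=W_0+iT_0$, with $W_0,T_0$ real symmetric positive semidefinite and $W_0+T_0\succ0$;
- $\operatorname{Re}\mu\ge0$ and $\operatorname{Im}\mu\ge0$.

The dimension $n$ and the vector $f\in\mathbb C^n$ are arbitrary. Such systems arise from implicit time discretizations. With $U(v)=\operatorname{diag}(|v_j|^{2\sigma})$, we have

$$A(v)=\partial F(v)=L+(\sigma+1)\mu U(v),\qquad\bar\partial F(v)=\sigma\mu\,U(v)Z(v),$$

where $Z(v)$ is diagonal and unitary, with $Z_{jj}=v_j^2/|v_j|^2$ when $v_j\ne0$. For $\mu\ne0$ the system is not holomorphic, so the theorem of [10] does not apply.

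**Proposition 5.1.** *Fix $\sigma,\alpha,\zeta>0$ and $\nu\ge1$. MN-PBS with $A=\partial F$ and $l_k=m_k=\nu$ is locally convergent at every zero of every system (5.1) if and only if $\alpha<2\zeta$ and*

$$2\sigma(\sigma+1)\,c(\phi)\le2\sigma+1+(2\sigma^2+2\sigma+1)\,s(\phi)\qquad\text{for all }\phi\in[0,\pi/2]. \tag{5.2}$$

*If $\alpha<2\zeta$ and (5.2) holds with $-|s(\phi)|$ in place of $s(\phi)$, then all inner counts $l_k,m_k\ge\nu$ give local convergence.*

*Proof.* Suppose first that $\alpha<2\zeta$. By Remark 2.1, Assumption 4.1 holds at every zero $v_*$, with all angles in $[0,\pi/2]$. By Lemma 4.1, the inequality in (5.2) is equivalent to

$$\frac\sigma{\sigma+1}\le\kappa\big(s(\phi),c(\phi)\big),$$

and likewise with $-|s(\phi)|$. Both sufficiency statements therefore follow from Theorem 4.1(ii), once we show that $\eta_*<\sigma/(\sigma+1)$.

For real $x\ne0$, the numbers $x^TLx$ and $\mu x^TU_*x$ lie in the closed first quadrant, and the former is nonzero. Together with (2.2), this gives

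$$x^THx\ge|x^TA_*x|>(\sigma+1)|\mu|\,x^TU_*x.$$

Since $\bar\partial F(v_*)=\sigma\mu\,U_*^{1/2}Z_*U_*^{1/2}$, we obtain

$$\eta_*\le\sigma|\mu|\,\|U_*^{1/2}H^{-1/2}\|^2<\frac\sigma{\sigma+1}.$$

For necessity, suppose that $\alpha\ge2\zeta$. Then $D(\pi/2)\le1/2$, and the method fails for the scalar system $F(v)=iv$ by Theorem 4.2(ii).

Suppose instead that $\alpha<2\zeta$ and that (5.2) fails at some $\phi$. Choose $\eta$ with

$$\kappa(s(\phi),c(\phi))<\eta<\frac\sigma{\sigma+1},$$

and choose $\vartheta$ as in the proof of Theorem 4.2. Take $n=1$ and

$$\mu=\frac\eta\sigma e^{i\phi},\qquad L=\Big(1-\frac{(\sigma+1)\eta}\sigma\Big)e^{i\phi},\qquad v_*=ie^{i\vartheta/2},\qquad f=(L+\mu)v_*.$$

This is a system (5.1) with $A_*=e^{i\phi}$ and $\bar\partial F(v_*)=-\eta e^{i(\phi+\vartheta)}$.

The map $v_k\mapsto v_{k+1}$ is smooth near $v_*$. Because $F(v_*)=0$, the variation of $A$ does not contribute to its derivative at $v_*$. That derivative is therefore $G^2$, with $G$ as in the proof of Theorem 4.2. It has the eigenvalue $R(s(\phi),c(\phi);\eta)^2>1$. A fixed point of a smooth map is unstable if the derivative there has an eigenvalue of modulus greater than one, so local convergence fails. ∎

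**Corollary 5.1.** *Consider the systems (5.1) with $A=\partial F$.*

*(i) Let $\sigma=1$. With $\alpha=\zeta=1$, all inner counts $l_k,m_k\ge2$ give local convergence at every zero. With $l_k=m_k=1$, each pair $\alpha,\zeta>0$ fails on some scalar system.*

*(ii) Let $\sigma>0$ and $\alpha=\zeta=1$. If $2^\nu\ge5\sigma+3$, all inner counts $l_k,m_k\ge\nu$ give local convergence at every zero. If $2^\nu<(\sqrt2-1)\sigma$, the fixed count $\nu$ fails on some scalar system.*

*Proof.* (i) For $\sigma=1$, condition (5.2) reads $4c\le3+5s$. When $\nu=1$ and $\phi=0$, we have $s=0$ and $c=\zeta+\beta$. The necessary condition $\alpha<2\zeta$ gives $c\ge2\sqrt{\zeta\beta}>\sqrt2$, so (5.2) fails.

Now let $\nu=2$ and $\alpha=\zeta=1$. Then $s\ge0$, and it suffices to show that $4c+5s\le3$. At $\phi=\pi/2$ we have $s=c=0$. Otherwise put $t=\tan\phi\ge0$. By (2.4),

$$4c+5s=\frac{16t\sqrt{1+t^2}+20t^2}{(1+t)^4}\le\frac{16t+20t^2+8t^3}{(1+t)^4}<3,$$

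because

$$3(1+t)^4-16t-20t^2-8t^3=(1-2t)^2+2(1-t)^2(1+2t)+3t^4>0.$$

(ii) By (2.4), $0\le s\le2^{-\nu}$ and $c\le2^{2-\nu}$. The variable-count condition of Proposition 5.1 therefore holds if

$$2^\nu(2\sigma+1)\ge10\sigma^2+10\sigma+1,$$

and this follows from $2^\nu\ge5\sigma+3$.

At $\phi=\pi/4$ we have $s=2^{-\nu}$ and $c=\sqrt2\,2^{-\nu}$. There (5.2) implies

$$2(\sqrt2-1)\sigma(\sigma+1)\le2^\nu(2\sigma+1)+1\le2^\nu(2\sigma+2).$$

Hence $2^\nu\ge(\sqrt2-1)\sigma$ is necessary. ∎

These inner counts do not depend on the dimension, on the condition number of $L$, or on the size of the solution.

**Example 5.2.** Let $F(v)=v+|v|^2v-2e^{i\pi/4}$, with $v_*=e^{i\pi/4}$ and $\alpha=\zeta=1$. Then $A_*=3$, $\rho=0$ and $\eta_*=1/3>\sqrt5-2$. With one inner step, the linearized half-step is

$$G=I-\frac13\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}3&1\\1&3\end{pmatrix}=-\frac13\begin{pmatrix}2&7\\1&0\end{pmatrix}.$$

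Its spectral radius is $(1+2\sqrt2)/3=R(0,2;1/3)>1$. Thus the outer iteration is unstable even though the inner iteration has spectral radius zero. With two inner steps, $s=c=0$, and the method converges locally with R-factor at most $1/9$.

## 6 Conclusions

Under Assumption 4.1 and continuity of $A$ at the solution, we have determined the exact worst-case convergence factor of MN-PBS, and the exact threshold on the defect, for every fixed inner count. The result covers non-holomorphic and nonsmooth systems as well as approximate Jacobians. In the holomorphic setting of [10], it removes the norm condition on the PBS matrix and the lower bound on the inner counts. For the cubic systems (5.1), two is the least inner count for which a single choice of parameters always gives local convergence.

For variable counts, the threshold $\widehat\kappa_\nu$ is sufficient, and Corollary 4.3 gives the best uniform constant for unit parameters and semidefinite matrices. We have not determined the exact variable-count threshold in general. The convergence radius in Theorem 4.1(i) is explicit, but we do not claim that it is optimal.
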